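# The limits of multi-term polyhedral relaxation for Boolean logical pattern generation

Claude

*Autonomous unpublished manuscript*

**Abstract** Yan and Ryoo tightened the relaxation of the 0–1 multilinear program for LAD pattern generation by relaxing together objective terms that are pairwise in conflict. This paper determines how far the idea can be taken, as measured by the worst integrality gap for maximum coverage on $n$ Boolean attributes. On completely labeled data with $n$ even, their star inequalities can leave a gap of $2^n/(8n)$. If every group of pairwise conflicting terms is convexified exactly, the worst gap on completely labeled data equals $\max_r 2^{n-r}/A(n,r+1)$ up to a polynomial factor, where $A(n,d)$ is the largest size of a binary code of length $n$ and distance $d$. For large $n$ this gap lies between $1.439^n$ and $1.5^n$, and an upper bound with a base below $1.5$ would give codes exponentially larger than the Gilbert–Varshamov bound. On arbitrary data, convexifying every group of which a pattern covers at most $k$ terms leaves a gap of at most $11\cdot 2^{n/k}$. We prove that the constant in this exponent is optimal as $k\to\infty$.

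**Keywords** Logical analysis of data · Pattern · 0–1 multilinear programming · Multi-term polyhedral relaxation · Integrality gap · Binary code

## 1 Introduction

Logical Analysis of Data (LAD) classifies observations by means of patterns, which are conjunctions of literals that hold on data of one type only [2]. We regard a dataset $S$ as a pair of disjoint sets $S^+\neq\emptyset$ and $S^-$ in $\{0,1\}^n$, and call it *complete* if $S^+\cup S^-=\{0,1\}^n$. The attributes are numbered $1,\dots,n$ and their negations $n+1,\dots,2n$. For a point $a$, let $J_a$ index the $n$ literals that are false at $a$.

A pattern of maximum coverage solves the multilinear program [14,15]

$$
\text{(PG)}:\quad \max\Big\{\sum_{a\in S^+}\prod_{j\in J_a}(1-x_j)\ \Big|\ \sum_{j\in J_z}x_j\ge 1\ (z\in S^-),\ \ x_j+x_{n+j}\le 1\ (j\le n),\ \ \mathbf x\in\{0,1\}^{2n}\Big\}.
$$

The feasible vectors correspond to the subcubes that avoid $S^-$, and we call both the vectors and the subcubes *patterns*. The optimal value is denoted by $\mathrm{opt}$.

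The McCormick relaxation [9] replaces the term of $a$ by a variable $y_a$ subject to $y_a\le 1-x_j$ for $j\in J_a$. Yan and Ryoo [15] merged these constraints into inequalities

$$
\sum_{a\in U}y_a\le 1-x_j,\qquad j\in\bigcap_{a\in U}J_a. \tag{1}
$$

Their sets $U$ are the leaves of suitable sets of stars, where a star consists of a $-$ point and $+$ points at Hamming distance one from it. They later used cliques in graphs of the data for the same purpose [16]. Inequality (1) is valid exactly when the points of $U$ are pairwise in *conflict*, meaning that no pattern contains two of them. If a pattern can contain $k$ of them, the right-hand side becomes $k(1-x_j)$.

Conflicts have also been used to bound the number of rules needed to explain a dataset [4,12,13]. The closest work is by Hellerstein and Kletenik [6]. Stated in terms of true points, they compared the minimum DNF size of a Boolean function with its largest set of pairwise conflicting points. They showed that the ratio can be $2^{\Theta(n)}$ (the parameters in their proof give roughly $1.03^n$) and noted the upper bound $2^{n-1}$. For a $k$-wise version they obtained a ratio of $2^{\Theta(n/k)}$, leaving the constant unspecified. The worst-case strength of cuts with few nonzero coefficients is studied in [5]; here the number of terms in a cut is unrestricted.

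This paper asks what the method of [15] achieves when it is carried out in full. We let $R_k$ impose the exact convex hull for every group of terms of which a pattern covers at most $k$. On complete data, we determine the worst gap of $R_1$ up to a polynomial factor in terms of optimal binary codes (Theorem 1). It is exponentially smaller than the gap that stars can leave, but it exceeds $1.439^n$ for large $n$. The proof also places the largest ratio studied in [6] between $1.439^n$ and $O(n3^{n/2})$. On arbitrary data, the worst gap of $R_k$ is $2^{(1-o(1))n/k+O(1)}$ as $k\to\infty$ (Theorem 2).

Section 2 proves these results, Sect. 3 compares the relaxations on an example, and Sect. 4 concludes.

## 2 Main results

We write $H(a,a')$ for the Hamming distance and $[a,a']$ for the smallest subcube containing $a$ and $a'$. Two $+$ points conflict if and only if $[a,a']$ contains a $-$ point. As in [15], only overestimation of the objective is at issue, so we let

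$$
\mathscr I:=\Big\{(\mathbf x,\mathbf y)\ \Big|\ \mathbf x\text{ is a pattern},\ 0\le y_a\le\prod_{j\in J_a}(1-x_j)\ \ (a\in S^+)\Big\}.
$$

**Definition 1** The *rank* $\rho(U)$ of $U\subseteq S^+$ is the largest number of points of $U$ in one pattern.

**Definition 2** For $U\subseteq S^+$, let $P(U)$ consist of all $(\mathbf x,\mathbf y)$ whose projection onto the coordinates $(\mathbf x,(y_a)_{a\in U})$ lies in the same projection of $\mathrm{conv}(\mathscr I)$. For an integer $k\ge1$, let

$$
R_k:=\bigcap_{\rho(U)\le k}P(U),\qquad 
\mathrm{gap}_k(S):=\frac1{\mathrm{opt}}\max_{(\mathbf x,\mathbf y)\in R_k}\sum_{a\in S^+}y_a .
$$

Let $\Gamma_k(n)$ be the maximum of $\mathrm{gap}_k$ over all datasets on $n$ attributes, and $\Gamma^*(n)$ the maximum of $\mathrm{gap}_1$ over the complete ones.

Thus $R_k$ satisfies every inequality valid for $\mathscr I$ whose $y$ variables come from a set of rank at most $k$, whatever its coefficients. In particular, $R_1$ implies the McCormick inequalities and all the inequalities introduced in [15].

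*Remark 1* Our upper bounds use only $\mathbf y\ge0$ and

$$
\sum_{a\in U}y_a\le k\qquad(\rho(U)\le k). \tag{2}
$$

Splitting $U$ by the value of the first attribute shows that they hold, within a factor of two, for the inequalities $\sum_{a\in U}y_a\le k(1-x_j)$ together with nonnegativity.

The next lemma supplies the fractional points for all our lower bounds.

**Lemma 1** *Let $\mathscr X$ be a nonempty family of patterns that is closed under a reflection $\mathbf x\mapsto2\bar{\mathbf x}-\mathbf x$. Let $U,W\subseteq S^+$ and $\kappa\ge1$. If at most $\kappa$ members of $\mathscr X$ cover $U\cap W$, then $(\bar{\mathbf x},\mathbf 1_W/(2\kappa))\in P(U)$.*

*Proof* Take a nonempty cover with at most $\kappa$ members. Average these patterns and their reflections, each with its largest feasible $\mathbf y$. The average has $\mathbf x=\bar{\mathbf x}$ and $y_a\ge1/(2\kappa)$ on $U\cap W$. Coordinates of $\mathbf y$ can be decreased toward zero within $\mathrm{conv}(\mathscr I)$. □

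We use the Chernoff bound in the following form. If $Y$ is a sum of independent indicators with mean at most $\mu$, then

$$
\Pr(Y\ge u)\le e^{-\mu}(e\mu/u)^u\qquad(u\ge\mu>0). \tag{3}
$$

### 2.1 The gap left by sets of stars

We need one part of the hypothesis of [15, Theorem 3]: if two distinct leaves arise from their centers by flipping the same attribute, then the centers differ in that attribute.

**Proposition 1** *Such a set of stars has at most $2n$ leaves. For even $n$, there is a complete dataset on which imposing $P(U)$ for all these leaf sets and all singletons leaves a gap of at least $2^n/(8n)$.*

*Proof* Label each leaf by a flipped attribute and by its own value in that attribute. By hypothesis, distinct leaves receive distinct labels, and there are $2n$ labels.

Let $S^+$ be the points of even weight and $S^-$ the rest, so that $\mathrm{opt}=1$. Reflection about $\bar{\mathbf x}=(\frac12,\dots,\frac12)$ sends a one-point pattern to its antipode, which also has even weight. Lemma 1 with $W=S^+$ and $\kappa=2n$ gives a feasible point of value $2^{n-1}/(4n)$. □

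### 2.2 The gap left by all conflicts

Let $A(n,d)$ be the largest size of a subset of $\{0,1\}^n$ with pairwise distances at least $d$, and let

$$
\Lambda(n):=\max_{0\le r\le n}\frac{2^{n-r}}{A(n,r+1)} .
$$

Write $h_2$ for the binary entropy function. The Gilbert–Varshamov bound [8] and the bound of McEliece et al. [10] state, respectively, that

$$
A(n,r+1)\ge 2^n\Big/\sum_{i\le r}\binom ni,\qquad 
A(n,\lceil\delta n\rceil)\le2^{\,n\,h_2\left(1/2-\sqrt{\delta(1-\delta)}\right)+o(n)}
$$

for fixed $0<\delta<1/2$. The first gives $\Lambda(n)\le\sum_i\binom ni2^{-i}$. At $\delta=0.44$, the entropy in the second is less than $0.0346$. Hence, for large $n$,

$$
2^{0.5254\,n}\le\Lambda(n)\le(3/2)^n . \tag{4}
$$

A maximizing $r$ then lies in $[n/10,n/2]$. Indeed, its term is at most $2^{n-r}$ and at most $\sum_{i\le r}\binom ni$, and $h_2(0.1)<1/2$.

The lower bound comes from sparse random $-$ data. A fixed pair of nearby points is then unlikely to conflict, but a group of terms may be selected after the data are seen. The next lemma shows that, away from the $-$ points, this freedom gains only a polynomial factor over a code.

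Fix $0<\tau\le1/100$ and let $t=\lceil\tau n\rceil$. Call $U\subseteq S^+$ *remote* if every $-$ point in a subcube $[a,a']$ with $a,a'\in U$ has distance at least $t$ from all points of $U$. Subsets of remote sets are remote.

**Lemma 2** *Let $r\in[n/10,n/2]$ be an integer and let $M=4n^3$. Place each point in $S^-$ independently with probability $q=2^{-r}/M$, and in $S^+$ otherwise. With probability $1-o(1)$:*

*(i) $\mathrm{opt}\le8n^42^r$;*

*(ii) for at least half of all points $a$, both $a$ and its antipode have distance at least $t$ from $S^-$;*

*(iii) every remote set of rank one has at most $n^{c}A(n,r+1)$ points, where $c$ depends only on $\tau$.*

*Proof* A subcube with at least $2n/q$ points avoids $S^-$ with probability at most $e^{-2n}$, and there are $3^n$ subcubes. This proves (i). The expected number of $-$ points in a ball of radius $t-1$ is at most

$$
q\,2^{nh_2(\tau)}\le2^{-0.019n}, \tag{5}
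$$

so (ii) follows from Markov's inequality. We prove (iii) in three steps.

*Step 1 (test sets).* Let $s=\lceil\tau^{-1}\ln(4M)\rceil$. There are sets $T_1,\dots,T_M$, each of at most $s$ attributes, such that

$$
\text{every set of at least $t$ attributes is disjoint from fewer than $n$ of the $T_i$.} \tag{6}
$$

To see this, form each $T_i$ from $s$ independent uniform draws. It misses a given set of at least $t$ attributes with probability at most $e^{-\tau s}\le1/(4M)$. So at least $n$ of the $T_i$ miss that set with probability at most $4^{-n}$, and there are at most $2^n$ sets to consider. Fix such $T_1,\dots,T_M$.

*Step 2 (few blocking points).* For each nonempty $U\subseteq\{0,1\}^n$, each $1\le d\le r$ and each $i$, consider the graph on $U$ that joins distinct points which agree on $T_i$ and have distance at most $d$. Before drawing $S^-$, fix a maximal matching $\mathscr M_i(U,d)$ in this graph. Let $Z(U,d)$ be the union of $[a,a']$ over all pairs in the $M$ matchings.

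Since $q|Z(U,d)|\le|U|/2$, the inequality

$$
|Z(U,d)\cap S^-|\le n|U| \tag{7}
$$

fails with probability at most $(e/(2n))^{n|U|}\le8^{-n|U|}$, by (3). There are at most $2^{nu}$ sets of size $u$. Thus, with probability $1-o(1)$, (7) holds for all $U$ and $d$ at once. Assume that it does.

*Step 3 (raising the distance).* Let $g=\lfloor t^2/n\rfloor$, which is positive for large $n$. Suppose that $U$ is remote, has rank one, and has pairwise distances at least $d_0$, where $1\le d_0\le r$. Put $d=\min\{r,d_0+g\}$. We claim that $U$ has a subset of size at least $|U|/2^{s+1}$ with pairwise distances at least $d+1$.

Call $(z,a)$ an *incidence* if $z\in Z(U,d)\cap S^-$, $a\in U$ and $H(z,a)\le d/2$. Suppose that $z$ is incident with $\mu\ge2$ points, and let $p_j$ be the fraction of them that differ from $z$ in attribute $j$. Their mean distance from $z$ is $\ell=\sum_jp_j$, and $t\le\ell\le d/2$ by remoteness. Averaging distances over their $\mu^2$ ordered pairs, as in the proof of the Johnson bound [8], gives

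$$
d_0\Big(1-\frac1\mu\Big)\le\sum_j2p_j(1-p_j)\le2\ell-\frac{2\ell^2}{n}\le d-2g\le d_0-1 .
$$

Hence $\mu\le d_0\le n$. By (7), there are at most $n^2|U|$ incidences.

Each pair $\{a,a'\}\in\mathscr M_i(U,d)$ is in conflict, so $[a,a']$ contains a $-$ point $z$. Since $H(a,z)+H(z,a')\le d$, the point $z$ is incident with one of the two, and it agrees with that point on $T_i$. Different pairs of one matching give different incidences. By remoteness and (6), one incidence arises for fewer than $n$ indices $i$. Therefore

$$
\sum_{i=1}^M|\mathscr M_i(U,d)|\le n^3|U| .
$$

Some matching thus has at most $|U|/4$ pairs. Among the points it leaves unmatched, at least $|U|/2^{s+1}$ agree on its set $T_i$. By maximality of the matching, their pairwise distances exceed $d$. This proves the claim.

Starting from $d_0=1$, at most $\lceil n/g\rceil=O(\tau^{-2})$ applications of the claim produce a code of distance at least $r+1$. Each application loses a factor of at most $2^{s+1}=n^{O(1/\tau)}$, which proves (iii). □

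**Theorem 1** *There is an absolute constant $c$ such that, for all large $n$, the worst gap of $R_1$ on complete data satisfies*

$$
n^{-c}\Lambda(n)\le\Gamma^*(n)\le\Lambda(n).
$$

*Proof* In a complete dataset, $\mathrm{opt}=2^r$, where $r$ is the largest dimension of a pattern. Take a code of size $A(n,r+1)$ and distance at least $r+1$. Each of its $2^n$ translates modulo 2 meets $S^+$ in a set of rank at most one, and each point lies in $A(n,r+1)$ translates. Summing (2) over the translates gives $A(n,r+1)\sum_ay_a\le2^n$. This proves the upper bound.

For the lower bound, let $r$ attain $\Lambda(n)$, and take a dataset satisfying Lemma 2 with $\tau=1/100$. The set $W$ of points described in (ii) is remote and closed under antipodes. Apply Lemma 1 to the one-point patterns of $W$, with $\bar{\mathbf x}=(\frac12,\dots,\frac12)$ and with $\kappa$ equal to the bound in (iii). It gives $(\bar{\mathbf x},\mathbf 1_W/(2\kappa))\in R_1$. Therefore

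$$
\mathrm{gap}_1(S)\ge\frac{2^{n-1}}{2\kappa\cdot8n^42^r}\ge n^{-O(1)}\Lambda(n).\qquad\square
$$

**Corollary 1** *For large $n$, we have $1.439^n\le\Gamma^*(n)\le1.5^n$. If $\Gamma^*(n)\le\lambda^n$ for some $\lambda<3/2$ and all large $n$, then binary codes of relative distance $1/3$ exceed the Gilbert–Varshamov bound by an exponential factor.*

*Proof* The first statement follows from (4) and $\log_21.439<0.5251$. Under the hypothesis of the second, Theorem 1 gives

$$
A(n,\lfloor n/3\rfloor+1)\ge n^{-O(1)}2^{2n/3}\lambda^{-n}=n^{-O(1)}\Big(\frac3{2\lambda}\Big)^n2^{(1-h_2(1/3))n}.\qquad\square
$$

*Remark 2* The improvements of the Gilbert–Varshamov bound in [7,11] are by polynomial factors. In the other direction, any better upper bound on codes, such as the recent ones described in [1], can be inserted directly into Theorem 1.

Without completeness, we have a weaker upper bound.

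**Proposition 2** *In any dataset, $S^+$ can be partitioned into at most $(3^{n/2}+1)\,\mathrm{opt}$ sets of rank one. Hence $\Gamma_1(n)\le3^{n/2}+1$.*

*Proof* Join two $+$ points $a,a'$ when $[a,a']$ is a pattern. The pairs that span a given pattern are disjoint, so the graph has at most $3^n\mathrm{opt}/2$ edges. A graph of chromatic number $\chi$ has at least $\binom\chi2$ edges, so $\chi\le1+\sqrt{3^n\mathrm{opt}}$. The color classes have rank one. Summing (2) over them bounds the gap. □

For a Boolean function $f\not\equiv0$, let $\mathrm{dnf}(f)$ be its minimum DNF size. Let $\mathrm{ess}(f)$ be the largest number of pairwise conflicting true points, denoted by $ess^d(f)$ in [6].

**Corollary 2** *The maximum of $\mathrm{dnf}(f)/\mathrm{ess}(f)$ over functions of $n$ variables is at least $2^{-o(n)}\Lambda(n)$ and at most $O(n3^{n/2})$.*

*Proof* Let $r$ attain $\Lambda(n)$, fix $\tau<1/120$, and let $f$ be the indicator of $S^+$ in Lemma 2. By (i) and (ii), $\mathrm{dnf}(f)\ge2^{n-r}/(16n^4)$. By (5) and a union bound, we may also assume that every ball of radius $t-1$ contains fewer than 60 points of $S^-$.

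Let $U$ have rank one. For $a\in U$, let $D_a$ be the set of attributes in which $a$ differs from some $-$ point at distance less than $t$ from it. Then $|D_a|\le60\tau n$. Hence some $U'\subseteq U$ with

$$
|U'|\ge2^{-(h_2(60\tau)+60\tau)n}|U|
$$

has a common set $D_a=D$ and common values on $D$. A $-$ point in a subcube spanned by two points of $U'$ has these values too, so it cannot be within distance $t-1$ of any point of $U'$. Thus $U'$ is remote, and (iii) bounds its size. As $\tau$ is arbitrarily small, the lower bound follows.

For the upper bound, apply Proposition 2 with any nonempty set of true points in place of $S^+$. It shows that some pattern covers at least a fraction $1/((3^{n/2}+1)\,\mathrm{ess}(f))$ of that set. Greedy covering therefore uses $O(n3^{n/2})\,\mathrm{ess}(f)$ patterns. □

### 2.3 The gap left by groups of higher rank

We now allow arbitrary data and groups of rank $k$. The proof of the following result is deferred until after three lemmas.

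**Theorem 2** *For all $n$ and $k$, we have $\Gamma_k(n)\le11\cdot2^{n/k}$. Conversely, for every $\varepsilon>0$ there are $k_0$ and $c>0$ such that, for every $n$, one dataset $S$ on $n$ attributes satisfies*

$$
\mathrm{gap}_k(S)\ge c\,2^{(1-\varepsilon)n/k}\qquad\text{for all }k\ge k_0 .
$$

It suffices to fix $0<\varepsilon\le1/10$ and obtain the exponent $(1-5\varepsilon)n/k$. Choose an even $b\ge4$ with $4b\le2^{\varepsilon b}$, and let

$$
k_0=\lceil b^2/\varepsilon\rceil,\qquad\eta=\varepsilon^2/64 .
$$

In Lemmas 3–5, $n=bw$ is sufficiently large in terms of $\varepsilon$.

Let $V=\{1,\dots,b\}^w$. A *box* is a set $X=X_1\times\dots\times X_w\subseteq V$ with all $|X_i|=b/2$. There are $N\le2^n$ boxes, and each point lies in $N2^{-w}$ of them. A subset of $V$ is *$k$-thin* if no box contains more than $k$ of its points. For $k_0\le k\le n/10$, let

$$
K=\lceil(1+\varepsilon)k\rceil,\qquad\gamma=\frac{2^{(1-4\varepsilon)n/k}}e,\qquad L=\frac{2K2^w}{\gamma},\qquad m=n2^w,\qquad\sigma=\frac Lm .
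$$

Since $K\le(1+2\varepsilon)k$, these parameters satisfy

$$
\gamma\ge1,\qquad(e\gamma)^K\le2^{(1-2\varepsilon)n},\qquad4^{-n/k}\le\sigma<1 . \tag{8}
$$

For $C\subseteq V$, let $C_p$ retain each point of $C$ independently with probability $p$. Let $\mathrm{del}(C)$ be the least number of deletions that make $C$ $k$-thin.

**Lemma 3** *If $|C|\ge\sigma|V|$, $0<p<1$ and $p|C|\ge L$, then $\mathbb E\,\mathrm{del}(C_p)>\eta p|C|$.*

*Proof* Write $s_X=|X\cap C|$, and call $X$ *heavy* if $s_X\ge2^{-w}|C|/2$. For large $n$, a heavy box satisfies

$$
ps_X\ge K/\gamma,\qquad s_X\ge\sigma|X|/2\ge K . \tag{9}
$$

Give each pair $(X,F)$, where $X$ is heavy and $F$ is a $K$-subset of $X\cap C$, the weight

$$
\nu(X,F)=\frac{s_X}{N2^{-w}|C|}\binom{s_X}{K}^{-1}.
$$

The sum of $s_X$ over all boxes is $N2^{-w}|C|$, and heavy boxes contribute at least half of it. So the total weight is at least $1/2$.

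Let $Y$ be the sum of $p^{-K}\nu(X,F)$ over the pairs with $F\subseteq C_p$, and let $Y_v$ be the part of this sum with $v\in F$. Then $\mathbb EY\ge1/2$. If deleting a set $D$ makes $C_p$ $k$-thin, then $D$ contains at least $K-k$ points of each such $F$. Thus $(K-k)Y\le\sum_{v\in D}Y_v$. Two applications of the Cauchy–Schwarz inequality give

$$
\frac{(K-k)^2}{4}\le\mathbb E\,\mathrm{del}(C_p)\cdot\sum_{v\in C}\mathbb EY_v^2 . \tag{10}
$$

Fix $v\in C$. For a heavy $X\ni v$, the pairs $(X,F)$ with $v\in F$ have total weight $K/(N2^{-w}|C|)$. Let $X,X'$ be independent uniform boxes through $v$. If both are heavy, let $F,F'$ be independent uniform $K$-subsets of $X\cap C$ and $X'\cap C$ that contain $v$. Then

$$
\mathbb EY_v^2=\frac{K^2}{|C|^2}\,\mathbb E\big[\mathbf 1_{\{X,X'\text{ heavy}\}}\,p^{-|F\cap F'|}\big].
$$

We bound $p^{-|F\cap F'|}$ by $p^{-1}\sum_Gp^{-|G|}$, where $G$ ranges over the subsets of $(F\cap F')\setminus\{v\}$. A given $j$-set avoiding $v$ lies in $F$ with probability at most $(K/s_X)^j$, and similarly for $F'$. For fixed heavy $X,X'$, this and (9) yield

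$$
\mathbb E\,p^{-|F\cap F'|}\le\frac1p\sum_{j=0}^{K-1}\frac{\theta^j}{j!},\qquad
\theta:=\frac{K^2|X\cap X'\cap C|}{p\,s_Xs_{X'}}\le K\gamma\min\Big\{1,\frac{2|X\cap X'|}{\sigma|X|}\Big\}.
$$

*Case 1 ($X_i\ne X_i'$ for at least $\varepsilon w$ indices $i$).* Here $|X\cap X'|/|X|\le(1-2/b)^{\varepsilon w}$. Since $2K\gamma/\sigma=n\gamma^2$, we obtain

$$
\theta\le n\,4^{n/k_0}e^{-2\varepsilon n/b^2}\le1
$$

for large $n$. The sum over $j$ is at most $e$.

*Case 2 (otherwise).* The number of choices for $X_i'$ is $\binom{b-1}{b/2-1}\ge2^b/(2b)$. So this case has probability at most

$$
2^w\big(2b\,2^{-b}\big)^{(1-\varepsilon)w}\le2^{-(1-2\varepsilon)n}.
$$

Since $\theta\le K\gamma$, the sum over $j$ is at most $(e\gamma)^K$. By (8), this case contributes at most 1 to the expected sum.

Therefore $\sum_v\mathbb EY_v^2<4K^2/(p|C|)$. Substituting this in (10) and using $(K-k)/K\ge\varepsilon/2$ proves the lemma. □

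The next lemma locates a thin set from a small part of it. It adapts the hard-core container argument of Campos and Samotij [3, Theorem B] to the deletion number.

**Lemma 4** *Let $B\subseteq V$ with $|B|\ge2\sigma|V|$. One can assign to each $T\subseteq B$ a set $C(B,T)\subseteq B\setminus T$ of size at most $|B|/2$ so that the following holds. Every $k$-thin $U\subseteq B$ has a subset $T$ with $|T|\le4L/\eta$ and $U\subseteq T\cup C(B,T)$.*

*Proof* Let $p=2L/|B|$, so that $p\le m/|V|\le1/2$. Define

$$
\pi(T)=\Pr(T\cup B_p\text{ is $k$-thin}),\qquad 
C(B,T)=\{v\in B\setminus T\mid\pi(T\cup\{v\})>(1-\eta)\pi(T)\}.
$$

Given $U$, choose an inclusion-maximal $T\subseteq U$ with $\pi(T)\le(1-\eta)^{|T|}$. One exists because the empty set qualifies. Maximality gives $U\setminus T\subseteq C(B,T)$. Also $\pi(T)\ge(1-p)^{|B|}\ge e^{-4L}$, so $|T|\le4L/\eta$.

It remains to bound the size of $C=C(B,T)$, which is empty unless $T$ is $k$-thin. For such a $T$, let $B'$ be distributed as $B_p$ conditioned on $T\cup B_p$ being $k$-thin. For $v\in C$,

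$$
\Pr(v\in B')=p\,\frac{\pi(T\cup\{v\})}{\pi(T)}>(1-\eta)p .
$$

Thinness is preserved under deletion. So, given the status of any other points, a point belongs to $B'$ with probability at most $p$. Revealing the points one at a time therefore couples $B'$ with an unconditioned $B_p$ so that $B'\subseteq B_p$. Since $B'\cap C$ is $k$-thin,

$$
\mathbb E\,\mathrm{del}(C_p)\le\mathbb E\,|(B_p\setminus B')\cap C|\le\eta p|C| .
$$

If $|C|\ge|B|/2$, then $|C|\ge\sigma|V|$ and $p|C|\ge L$, and this contradicts Lemma 3. □

**Lemma 5** *There are a constant $c_1=c_1(\varepsilon)$ and a set $S^+\subseteq V$ such that:*

*(i) $|S^+|\ge m/2$, and each box contains at most $3n$ points of $S^+$;*

*(ii) for all $k_0\le k\le n/10$, each $k$-thin subset of $S^+$ has at most $k\lambda_k$ points, where $\lambda_k=c_12^{\,w-(1-5\varepsilon)n/k}$.*

*Proof* Include each point of $V$ in $S^+$ independently with probability $m/|V|$. Then $|S^+|\ge m/2$ with probability $1-o(1)$, by Chebyshev's inequality. A box contains $n$ points on average. By (3), some box contains more than $3n$ with probability at most $2^n(e^2/27)^n=o(1)$.

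Fix $k$, and let $U\subseteq V$ be $k$-thin. Start with $B_0=V$. While $|B_{i-1}|\ge2\sigma|V|$, apply Lemma 4 to $U\cap B_{i-1}$ to obtain $T_i$, and set $B_i=C(B_{i-1},T_i)$. By (8), this stops within $h=\lceil2n/k\rceil$ rounds.

After padding with empty sets, we have disjoint sets $T_1,\dots,T_h\subseteq U$ of total size at most $\ell:=4hL/\eta$. They determine the final set $B$, which is disjoint from them, has fewer than $2\sigma|V|$ points, and contains the rest of $U$.

The expected number of such sequences that are contained in $S^+$ is at most

$$
\sum_{j\le\ell}\frac{(hm)^j}{j!}\le\sigma^{-\ell}e^{hL}\le2^{h\ell}e^{hL}\le e^{h\ell}.
$$

For a fixed sequence, $|B\cap S^+|$ is independent of this containment and has mean at most $2L$. By (3), it reaches $2h\ell$ with probability at most $e^{-2h\ell}$. Hence, except with probability at most $e^{-h\ell}$, every $k$-thin subset of $S^+$ has size at most

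$$
\ell+2h\ell\le\frac{12h^2L}{\eta}=O_\varepsilon\Big((n/k)^2\,k\,2^{\,w-(1-4\varepsilon)n/k}\Big).
$$

This is at most $k\lambda_k$ for a suitable $c_1$. Finally, $h\ell\ge L\ge n$ for large $n$, so the failure probabilities for the different $k$ sum to $o(1)$. □

*Proof (of Theorem 2)* We begin with the upper bound. If $\mathrm{opt}\le k$, then $R_k=\mathrm{conv}(\mathscr I)$. Otherwise, select each $+$ point independently with probability

$$
p=\frac{k}{e\,2^{(n+1)/k}\,\mathrm{opt}} .
$$

Discard every selected point that shares a pattern with $k$ other selected points. The remaining set has rank at most $k$. A point lies in at most $2^n$ patterns, so a selected point is discarded with probability at most $2^n\binom{\mathrm{opt}}{k}p^k\le1/2$. Taking the expectation of (2) gives

$$
\sum_ay_a\le\frac{2k}p\le4e\,2^{n/k}\,\mathrm{opt}\le11\cdot2^{n/k}\,\mathrm{opt}.
$$

For the lower bound, every gap is at least 1, so bounded $n$ and all $k>n/10$ are handled by decreasing $c$. Appending attributes that vanish on all data preserves ranks and does not reduce the gap. Decreasing $c$ again, we may thus assume that $n=bw$ is large.

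Divide the attributes into $w$ blocks of size $b$. Identify $v\in V$ with the 0–1 vector whose only 1 in block $i$ is in position $v_i$. Take $S^+$ from Lemma 5, and let $S^-$ consist of all vectors with more than $b/2$ ones in some block.

A box $X$ defines a pattern by fixing to zero the attributes outside $X_i$ in each block $i$. This pattern covers exactly $X\cap S^+$. Conversely, the $+$ points of any pattern lie in a common box. Otherwise they use more than $b/2$ positions in some block, and all these attributes are free in the pattern, which then contains a $-$ point. Hence $\mathrm{opt}\le3n$, and a subset of $S^+$ has rank at most $k$ exactly when it is $k$-thin.

We show by induction on $k\in[k_0,n/10]$ that at most $2k_0\lambda_k$ boxes cover any $k$-thin subset of $S^+$. For $k<2k_0$, use one box per point. For $k\ge2k_0$, let $k'=\lfloor k/2\rfloor$, and repeatedly choose a box with more than $k'$ uncovered points of the set. At most $2\lambda_k$ boxes are chosen, and the remainder is $k'$-thin. Since

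$$
\lambda_{k'}\le2^{-(1-5\varepsilon)n/k}\lambda_k\le\lambda_k/2,
$$

the total is at most $2\lambda_k+k_0\lambda_k\le2k_0\lambda_k$.

Let $\bar{\mathbf x}$ equal $0$ on the unnegated literals and $1/2$ on the negated ones. Reflection about $\bar{\mathbf x}$ replaces every $X_i$ by its complement, so it preserves the family of box patterns. Lemma 1 with $W=S^+$ and $\kappa=2k_0\lambda_k$ now gives

$$
\mathrm{gap}_k(S)\ge\frac{m/2}{4k_0\lambda_k\cdot3n}=\frac{2^{(1-5\varepsilon)n/k}}{24k_0c_1}.\qquad\square
$$

*Remark 3* Since $\Gamma_k(n)$ is nonincreasing in $k$, Theorem 2 identifies the rank needed for a prescribed accuracy on all datasets. The gap is bounded if and only if $k=\Omega(n)$. It is polynomial in $n$ if and only if $k=\Omega(n/\log n)$.

## 3 Illustrative example: stars versus codes

Let $n=16$, and label a point $-$ if its weight is divisible by 4 and $+$ otherwise. Then $|S^+|=49024$. A subcube of dimension $d$ takes $d+1$ consecutive weights, so the largest patterns have dimension 2 and $\mathrm{opt}=4$.

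The McCormick relaxation admits the point with all $x_j=1/16$ and all $y_a=15/16$. The set $S^+$ is closed under antipodes, and a set of stars has at most 32 leaves. By Lemma 1, all star inequalities admit the point with all $x_j=1/2$ and all $y_a=1/64$.

Now assign 16 distinct nonzero vectors of $\{0,1\}^5$ to the attributes. Color a point by the sum modulo 2 of the vectors of its nonzero attributes. Distinct points of the same color have distance at least 3, so the $+$ points of each color are pairwise in conflict. This gives 32 inequalities (2) with $k=1$. Table 1 collects the resulting bounds.

**Table 1** Objective values for the example

| Model | Optimal value |
|---|---|
| McCormick relaxation | at least 45960 |
| With all inequalities from sets of stars | at least 766 |
| With the 32 code inequalities | at most 32 |
| (PG) | 4 |

## 4 Conclusion

This paper measured the room for improvement in the multi-term relaxation of (PG). On complete data, inequalities from translates of a code reduce the worst gap exponentially in comparison with stars. No choice of inequalities on pairwise conflicting terms improves that worst gap by more than a further polynomial factor. On arbitrary data, groups of rank $k$ achieve a gap of $O(2^{n/k})$, and the exponent is asymptotically optimal for large $k$.

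These are worst-case statements about the strength of relaxations, and they do not address the cost of separation. The datasets in the lower bounds are exponentially large, as an exponential gap requires. Two questions remain open. The first is the growth rate of $\Lambda(n)$, which by Theorem 1 is a question about binary codes alone. The second is whether incomplete data can be exponentially worse for $R_1$, where we have shown only that $n^{-O(1)}\Lambda(n)\le\Gamma_1(n)\le3^{n/2}+1$.
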